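# LINEAR COMPLEMENTARITY AND THE LENGTH OF HOMOTOPIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Given a real $n\times n$ matrix $M$ and an $n$-vector $q$, the linear complementarity problem asks for vectors $v,w$ with

$$w-Mv=q,\qquad v\ge0,\qquad w\ge0,\qquad v^Tw=0. \tag{1}$$

Following Eaves and Scarf [E-S], one may regard (1) as the problem of inverting the map $P_M(u)=u^+-Mu^-$. Howe [H] placed $P_M$ in the vector space $\mathcal P$ of all maps $T_{L,N}(u)=Lu^+-Nu^-$, and studied the open subset WND$\mathcal P$ of maps that vanish only at the origin. These maps have a degree. Two of them are *linearly homotopic* if they lie in one component of WND$\mathcal P$.

The matrices with $P_M\in\mathrm{WND}\mathcal P$ form the class now called $R_0$ (see [C-P-S]). We write $\deg M$ for $\deg P_M$, and $M\sim M'$ if a path in $R_0$ joins $M$ to $M'$.

A homotopy algorithm for (1) needs a path from $P_M$ to a standard map such as the identity. Howe found short paths for two classes of matrices. One line segment suffices if all principal minors of $M$ are positive [H, Theorem 4.5]. Two suffice if $M\in R_0$ and (1) has a unique solution for $q=(1,\dots,1)$: by [H, Lemma 6.1] one may go by way of the matrix of ones. He noted that in general it is unclear how to carry out the homotopy, and asked whether every map of degree 1 admits one.

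This paper shows how far such results are from extending to all maps of degree 1, even to those for which a homotopy exists. There are two results.

* For an absolute constant $c>0$ and all large $n$, there is an $n\times n$ integer matrix $M\sim I$ such that every polygonal path in WND$\mathcal P$ from $P_M$ to the identity has at least $2^{cn^2}$ segments. The entries of $M$ have polynomially many digits. Moreover, a fixed quadratic form in the entries changes sign at least $2^{cn^2}$ times along every continuous path in $R_0$ from $M$ to $I$ (Theorem 6.2).
* It is PSPACE-hard to decide whether $P_M$ is linearly homotopic to the identity, for integer matrices $M$ known to be in $R_0$ and of degree 1 (Theorem 6.3).

Thus the shortest homotopy can have far more segments than there are orthants. In particular the answer to Howe's question is negative for large $n$, and no polynomial-time test can replace the degree unless P = PSPACE.

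Earlier lower bounds concern the cost of following a prescribed homotopy. Murty [Mu] showed that complementary pivoting can take exponentially many steps. Goldberg, Papadimitriou and Savani [G-P-S] showed that finding the equilibria selected by several homotopy methods is PSPACE-complete. Here the homotopy may be chosen freely, and we know of no earlier lower bound in that setting. Closest on the positive side is Radons [R], who determines, for absolute value equations, when the single segment to the identity is a valid homotopy. The range of the degree itself was studied further by Morris [Mo].

Section 2 treats matrices with positive off-diagonal entries. Section 3 shows how such a matrix of degree 1 can be deformed to the identity when spare variables are available. Section 4 develops devices that keep the off-diagonal entries positive during any homotopy. In Section 5 these are assembled into a matrix whose spare variables can be released only by solving a Boolean puzzle. Section 6 deduces the two theorems, and Section 7 contains remarks and questions.

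## 2. Metzler Matrices

A *null vector* of $M$ is a nonzero $v\ge0$ with $Mv\ge0$ and $v^TMv=0$. Thus $M\in R_0$ exactly when $M$ has no null vector. If row $a$ of $M$ is nonnegative and $m_{aa}>0$, then every null vector has $v_a=0$. We use this often.

A matrix is *Metzler* if its off-diagonal entries are nonnegative, and *strictly Metzler* if they are positive. Let $\lambda(A)$ be the largest real eigenvalue of a Metzler matrix $A$. We recall three facts from Perron–Frobenius theory.

* The number $\lambda(A)$ has a nonnegative eigenvector. It is monotone in the entries and does not increase on passing to a principal submatrix.
* We have $\lambda(A)<0$ if and only if $Av<0$ for some $v>0$, and then $-A^{-1}\ge0$.
* If $v>0$ and $Av\ge0$, then $\lambda(A)\ge0$, with equality if $Av=0$.

For Metzler $M$, call an index set $S$ *stable* if $S$ is empty or the principal submatrix $M_S$ has $\lambda(M_S)<0$. The stable sets form a simplicial complex $K(M)$. Similar complexes occur as the permitted sets of [H-S-S]. Part b) below extends the computation in [H, Example 5.2].

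**Lemma 2.1.** *Let $M$ be Metzler.*

*a) The support $S$ of a null vector has $\lambda(M_S)=0$, and $M\in R_0$ if and only if no nonempty $S$ has $\lambda(M_S)=0$. Hence $K(M)$ is constant along paths of Metzler matrices in $R_0$.*

*b) If $M\in R_0$, then*
$$\deg M=\sum_{S\in K(M)}(-1)^{|S|}. \tag{2}$$

*Proof.* A null vector with support $S$ has $M_Sv_S=0$. Conversely, a nonzero nonnegative vector in the kernel of $M_S$, padded with zeros, is a null vector. This proves a).

Fix $q>0$. A solution of (1) with support $S$ has $M_Sv_S=-q_S<0$, so $S$ is stable. Each stable $S$ gives exactly one solution, namely $v_S=-M_S^{-1}q_S>0$, and $w$ is then positive outside $S$. Its index is $\operatorname{sign}\det M_S=(-1)^{|S|}$. Summing the indices gives (2). ∎

Say that $z$ is *dominated* by $z'\ne z$ if every stable set containing $z$ remains stable when $z'$ is added.

**Lemma 2.2.** *Let $M\in R_0$ be strictly Metzler, and let $z$ be dominated by $z'$. Let $M'$ be $M$ with row and column $z$ deleted. Then $M\sim M'\oplus(1)$, with the 1 in position $z$.*

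*Proof.* Subtract $\mu\ge0$ from $m_{z'z}$, and suppose the resulting matrix has a null vector $v$ with support $S$. Then $S$ contains $z$ and $z'$, since otherwise $M_Sv_S=0$. We have $M_Sv_S\ge0$, so $S$ is not stable. For $S'=S\setminus\{z'\}$ we have $M_{S'}v_{S'}<0$, so $S'$ is stable. This contradicts domination.

Now divide column $z$ by $1+\mu$ and let $\mu\to\infty$. The column tends to $-e_{z'}$. Then raise $m_{zz}$ from 0 to 1. In the limit matrix and afterwards, a null vector with $v_z>0$ must be supported on $z$ alone, by row $z$, and this is excluded by row $z'$. A null vector with $v_z=0$ would give one of $M'$, which is in $R_0$ by Lemma 2.1. Once $m_{zz}=1$, the other entries of row and column $z$ can be shrunk to zero. ∎

## 3. Homotopies with Spare Variables

Let $\Delta$ be the standard simplex in $\mathbb R^k$. Extend a continuous map $F:\Delta\to\mathbb R^k$ homogeneously to the positive orthant, and define its null vectors as for a matrix. We say $F$ satisfies (WND) if it has none. This is an open condition in the uniform norm. It says that $P_F(u)=u^+-F(u^-)$ vanishes only at 0.

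The following device converts nonlinear homotopies into paths of matrices.

**(LIN)** *Let $F_t(v)=A_tv+B_t(C_tv)^+$ satisfy (WND) for $0\le t\le1$, where the matrices vary continuously and $C_t$ has $r$ rows. If the second term vanishes on $\Delta$ for $t=0,1$, then $A_0\oplus I_r\sim A_1\oplus I_r$.*

Indeed, a null vector $(v,u)$ of $\begin{pmatrix}A_t&B_t\\-C_t&I\end{pmatrix}$ has $u=(C_tv)^+$, so $v$ is a null vector of $F_t$. At either end we may shrink first $B$ and then $C$ to zero without changing $F$.

**Lemma 3.1.** *For each $k\ge2$ there is an $r$ such that $A_0\oplus I_r\sim A_1\oplus I_r$ whenever $A_0,A_1\in R_0$ have order $k$ and equal degree.*

*Proof.* The class $R_0$ is semialgebraic, so it has finitely many components in each order. We may therefore let $r$ depend on $A_0$ and $A_1$.

Call $F$ *outward* if $F_a(v)<0$ whenever $v\in\Delta$ and $v_a=0$. An outward map satisfies (WND) exactly when it has no zero on $\Delta$.

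Any $F$ satisfying (WND) can be deformed to an outward map. By compactness, for small $\kappa>0$ no $v\in\Delta$ has both $F(v)\ge0$ and $F_a(v)=0$ for all $a$ with $v_a\ge\kappa$. So the maps with coordinates $F_a(v)-\mu(\kappa-v_a)^+$ satisfy (WND) for all $\mu\ge0$. They are outward for large $\mu$.

Deform $A_0,A_1$ in this way to $F_0,F_1$. Outward boundary values form a convex set, so by homotopy extension we may assume $F_0=F_1$ on $\partial\Delta$. Then $P_{F_0}=P_{F_1}$ outside the open negative orthant. The obstruction to a zero-free homotopy from $F_0$ to $F_1$ relative to $\partial\Delta$ lies in $\pi_{k-1}(S^{k-1})=\mathbb Z$. Up to sign it is $\deg P_{F_0}-\deg P_{F_1}=0$. Hence $A_0$ and $A_1$ are joined by a path of maps satisfying (WND).

The functions $(c^Tv)^+$ span a dense subspace of $C(\Delta)$. For constants are linear on $\Delta$, so the closed span contains every $\exp(c^Tv)$, and the Stone–Weierstrass theorem applies. We may thus replace the path by a polygon whose intermediate vertices have the form $B(Cv)^+$, with a common $C$. Now apply (LIN). ∎

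**Lemma 3.2.** *For each $k$ there is an $r$ with the following property. Let $M_t$ be a path of strictly Metzler matrices of any order, whose ends $M_0,M_1$ are in $R_0$ and have equal degree. Suppose all sets $S$ for which $\lambda((M_t)_S)$ vanishes at some time lie in one set $W$, with $2\le|W|\le k$. Then $M_0\oplus I_r\sim M_1\oplus I_r$.*

*Proof.* By (2), the matrices $(M_0)_W$ and $(M_1)_W$ have equal degree. Border $M_t$ with as many rows and columns of ones as Lemma 3.1 requires for order $|W|$. Call the result $\tilde M_t$, and let $W'$ consist of $W$ and the new indices.

An $R_0$ matrix bordered with ones is joined by a segment in $R_0$ to its direct sum with $I$. So there is a path $H_t$ in $R_0$ from $(\tilde M_0)_{W'}$ to $(\tilde M_1)_{W'}$. Put $D_t=H_t-(\tilde M_t)_{W'}$ and $\sigma=\sum_{a\notin W'}v_a$, and define

$$F_t(v)=\tilde M_tv+(D_tv_{W'}-\mu\sigma\mathbf 1)^+-(-D_tv_{W'}-\mu\sigma\mathbf 1)^+. \tag{3}$$

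The last two terms affect only the rows in $W'$, and they vanish for $t=0,1$.

Choose $\sigma_0>0$ so that all coordinates of $\tilde M_tv$ outside $W'$ are positive when $v\in\Delta$ and $\sigma\le\sigma_0$. Choose $\mu$ so that the last two terms of (3) vanish when $\sigma\ge\sigma_0$.

Suppose $v\in\Delta$ is a null vector of $F_t$. If $\sigma=0$, it gives a null vector of $H_t$. If $0<\sigma\le\sigma_0$, complementarity fails outside $W'$. If $\sigma\ge\sigma_0$, it is a null vector of $\tilde M_t$, hence is supported in $W$. Each case is impossible, so (LIN) applies. The number of new variables is bounded in terms of $k$. ∎

**Proposition 3.3.** *For each $f$ there is a constant $C_f$ with the following property. Let $M\in R_0$ be strictly Metzler of degree 1, with at most $N$ stable sets, each of size at most $f$. Then $M\oplus I_r\sim I$ for all $r\ge C_f\sqrt N$.*

*Proof.* We remove the stable sets of $M$ one at a time, and compensate in a second block.

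For a graph $\Gamma$ without $K_4$, whose vertices are some of the indices of that block, define $B(\Gamma)$ as follows. The diagonal entries are $-1$ at vertices of $\Gamma$ and $1$ elsewhere. The off-diagonal entries are $1/3$ on edges and $2$ elsewhere. Then $B(\Gamma)\in R_0$, and its stable sets are the cliques of $\Gamma$.

Let $\Gamma_0$ be empty and $\Gamma_1=K_{2,3}$. For $d\ge1$, obtain $\Gamma_{d+1}$ from $\Gamma_d$ by adding a missing edge between the two sides. If there is none, add instead a vertex of degree two on a side of least size. Let $\Gamma_{-1}$ be a point. For $d\ge0$, let $\Gamma_{-2-d}$ be the join of $\Gamma_d$ with two nonadjacent points.

By (2), $\deg B(\Gamma_d)=1+d$ for all $d\in\mathbb Z$. Consecutive graphs are nested, and the cliques by which they differ lie within seven vertices. For $|d|\le N$, a block of order $O(\sqrt N)$ accommodates them all.

Perturb the diagonal of $M$ so that the numbers $\lambda(M_S)$ are distinct. This is possible because $\lambda(M_S)$ is strictly increasing in $m_{aa}$ for $a\in S$. Choose $h$ larger than 1 and than every $|m_{aa}|$. Let $Y(t,d)$ have diagonal blocks $M+tI$ and $B(\Gamma_d)$, and all other entries $h$. For $t\ge0$, sets meeting both blocks have $\lambda>0$. Hence, when $M+tI\in R_0$,
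$$\deg Y(t,d)=\deg(M+tI)+d.$$

A segment in $R_0$ joins $M\oplus I$ to $Y(0,0)$. As $t$ increases, the nonempty stable sets of $M+tI$ disappear one at a time. After each disappearance, change $d$ by $\pm1$, along a segment, to restore degree 1. The entries all move in one direction on this segment, so only the cliques gained or lost can have $\lambda=0$. Thus Lemma 3.2 applies to each double step with $k=f+7$, and the same bounded set of extra variables serves every time.

At the end $d=0$ and $Y$ is a positive matrix, so a segment in $R_0$ joins it to $I$. ∎

## 4. Weighted Graphs

An *arc* of a graph is an ordered pair of adjacent vertices. A *weighting* $X$ assigns a real number $x_{ab}$ to every arc. For a clique $S$ it gives a matrix $X_S$ with zero diagonal. Call $X$ *admissible* if $X_S-I\in R_0$ for every maximal clique $S$. This is an open condition.

For nonnegative $X$, admissibility means that no clique has spectral radius $\rho(X_S)=1$. A clique is then *stable* if $\rho(X_S)<1$.

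Let $M(X,h)$ be the matrix with entries $-1$ on the diagonal, $x_{ab}$ on arcs, and $h>1$ elsewhere. If $X$ is nonnegative and admissible, then $M(X,h)\in R_0$, and its stable sets are the stable cliques.

**Lemma 4.1.** *Let $X(t)$ be a path of admissible weightings with nonnegative ends. Suppose either that all weights stay nonnegative, or that only the weight of one arc $(y,z)$ becomes negative, while the other arcs into $z$ stay positive. Then $M(X(0),2)\sim M(X(1),2)$.*

*Proof.* The first case is clear. In the second, we may increase $h$ at the ends, so it suffices to show that $M(X(t),h)\in R_0$ for large $h$.

By admissibility the support of a null vector $v$ is not a clique. So it contains nonadjacent vertices $a,b$ with $b\ne y$. Row $b$ gives $v_b\ge hv_a$. If $a\ne y$, then also $v_a\ge hv_b$, which is absurd.

If $a=y$, then $b\ne z$, and row $b$ gives $v_b\ge\kappa v_z$ with $\kappa>0$ independent of $t$ and $h$. Row $y$ now gives
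$$0\ge(h-1-|x_{yz}|/\kappa)\,v_b,$$
which is false for large $h$. ∎

*Cycles* will be directed and simple, so each edge gives a 2-cycle. A *trail* will be a closed directed walk of length at most 21 with no repeated arc. The *weight* $x(U)$ of a cycle or trail $U$ is the product of the weights of its arcs. A 3-cycle is *heavy* if its weight exceeds 1.

For nonnegative $X$ and a clique $S$ with $|S|\ge2$, decomposing long walks into cycles gives

$$\max_U x(U)^{1/|U|}\le\rho(X_S)\le(|S|-1)\max_Ux(U)^{1/|U|}, \tag{4}$$

where $U$ runs over the cycles in $S$. Fix the constants
$$\delta=10^{-9},\qquad \tau=2\cdot8^{42}/\delta,\qquad\beta=2\tau.$$

Let $U$ be a trail. For an arc $e=(u,u')$ of $U$, let $e^-$ be the preceding arc. Given distinct further vertices $a_e,b_e$ (for $e\in U$) and $c_1,\dots,c_\tau$, consider the cycles

$$Q_e=(u,u',a_e,b_e),\quad E_e=(b_e,u,a_{e^-}),\quad H_{e,k}=(a_e,b_e,c_k),\quad L_{e,k}=(a_{e^-},b_e,c_k).$$

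We say that these vertices *guard* $U$, in a nonnegative weighting, if

**(G1)** every $E_e$ and every $H_{e,k}$ is heavy;

**(G2)** the vertex set of each $Q_e$, and each set $\{a_{e^-},b_e,c_1,\dots,c_\tau\}$, is a stable clique.

Comparing the arcs on the two sides gives, for each $k$,

$$x(U)\prod_{e}x(E_e)\,x(H_{e,k})=\prod_e x(Q_e)\,x(L_{e,k}). \tag{5}$$

**Lemma 4.2.** *Let $X(t)$, $0\le t\le1$, be a path of nonnegative admissible weightings. Suppose that in $X(0)$ every 2-cycle is guarded and has weight at most $\delta$. Then for all $t$:*

*a) every 3-cycle that is heavy in $X(0)$ has weight at least $1/8$;*

*b) every trail that is guarded in $X(0)$ has weight at most $\delta/2$.*

*Proof.* The stable cliques do not depend on $t$. Let $[0,t_1]$ be the largest initial interval on which all 2-cycles have weight at most $\delta$. We prove a) and b) on this interval. Then b), applied to the 2-cycles, forces $t_1=1$.

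The vertex set of an initially heavy 3-cycle is unstable. By (4), one of its two orientations has weight at least $1/8$. The product of the two weights is at most $\delta^3$, so exactly one does. By continuity it is always the same one. This proves a).

Let $U$ be initially guarded. By (G2) and (4), every $Q_e$ and $L_{e,k}$ has weight less than 1. For a fixed $e$, the sum $\sum_kx(L_{e,k})$ is at most a diagonal entry of $X_S^3$ for a stable clique $S$, so it too is less than 1. Choose $k$ with $x(L_{e,k})<1/\tau$. Then (5) and a) give $x(U)\le8^{42}/\tau=\delta/2$. ∎

We need two ways of supplying guards. The first applies to trails of small weight.

**Lemma 4.3.** *Consider a continuous family of nonnegative admissible weightings in which all 2-cycles have weight zero. Let $U$ be a 2-cycle, or a trail without opposite arcs, with $x(U)<\beta^{-63}$ throughout. By adding boundedly many vertices, and edges incident with them, we can extend the family to one of the same kind in which $U$ is guarded.*

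*Proof.* Add vertices $a_e,b_e,c_k$ and just the edges that (G1) and (G2) require. There is a unique $\theta>0$ with
$$\prod_{e\in U}(x_e+\theta)=\beta^{-3|U|},$$
and it varies continuously. So we can choose positive continuous $r_e$ with $r_{e^-}=\beta^3(x_e+\theta)r_e$. Assign weights as follows.

| arc | $(u',a_e)$ | $(a_e,b_e)$ | $(b_e,u)$ | $(a_{e^-},b_e)$ | $(b_e,c_k)$, $(c_k,a_e)$ |
|---|---|---|---|---|---|
| weight | $r_e$ | $\beta$ | $\beta^2/r_{e^-}$ | $1/\beta$ | $1$ |

All other new arcs get weight zero. Then
$$x(E_e)=x(H_{e,k})=\beta,\qquad x(Q_e)=\frac{x_e}{x_e+\theta}<1,\qquad\sum_kx(L_{e,k})=\frac12.$$

The vertices $a_e,b_e$ induce a polygon with $2|U|\ge4$ sides. Hence every new clique lies in one of the following: a set listed in (G2); a set $\{a_e,b_e,c_1,\dots,c_\tau\}$; or the vertex set of an $E_e$, together with $u'$ if $|U|=2$.

In these sets, only cycles of the four named kinds can have positive weight. So the sets in (G2) are stable, and subsets of the others have spectral radius either 0 or greater than 1. ∎

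This construction creates new edges, which need guards in turn. The next lemma ends the regress with a finite graph that guards all its own edges. Its proof uses the familiar random argument for extension properties [Er].

**Lemma 4.4.** *There are a complete graph $R$, with two distinguished vertices $1,2$, and a number $0<p_0<\delta$, with the following property. Any positive $x_{12},x_{21}$ with product $p\le p_0$ extend, continuously in these data, to a positive weighting of $R$ in which*

*a) every 2-cycle has weight $p$ and is guarded;*

*b) every arc lies on a heavy 3-cycle;*

*c) every nonempty subset has spectral radius less than $1/2$ or greater than $2$.*

*Proof.* We first describe a pattern of integers $\omega_{ab}$ with $\omega_{ab}+\omega_{ba}=-8$. Its vertices are $1,2$, the vertices of a guard for the 2-cycle $(1,2)$, and one more vertex $d$. Put

* $\omega=1$ on $(u',a_e)$, $(a_e,b_e)$ and $(b_e,u)$;
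* $\omega=-1$ on $(a_{e^-},b_e)$;
* $\omega=0$ on $(b_e,c_k)$ and $(c_k,a_e)$;
* $\omega=3$ on $(2,d)$ and $(d,1)$.

Pairs not mentioned get $-4$ in both directions.

The sum of $\omega$ is positive on $E_e$, on $H_{e,k}$ and on $(1,2,d)$. It is negative on every cycle inside a set of (G2). Indeed, a cycle in the vertex set of $Q_e$ uses an arc with $\omega\le-4$, and at most three others, each with $\omega\le1$. In the other sets $\omega\le0$, and the arcs with $\omega=0$ contain no cycle.

The labels $\theta_{ab}=\omega_{ab}+4$ are antisymmetric and lie in $[-7,7]$. Given an integer $j\in[-16,16]$, choose integers $\psi_1,\psi_2\in[-8,8]$ with $\psi_1-\psi_2=j$, and put $\psi=0$ elsewhere. The labels $\theta_{ab}+\psi_a-\psi_b$ lie in $[-16,16]$, have the same cycle sums, and give $(1,2)$ the label $j$. Call this pattern $j$.

Label the complete graph on $N$ vertices antisymmetrically, with independent uniform integers from $[-16,16]$. Fix an arc, with label $j$. Divide the other vertices into disjoint groups, each just large enough to complete pattern $j$ on this arc. The groups succeed independently, with a fixed positive probability. So the arc fails to extend to its pattern with probability exponentially small in $N$. For large $N$ there is therefore a labelling $\theta$ in which every arc extends. Fix one, and let $R$ be this graph.

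Give $(a,b)$ the weight $s^{\theta_{ab}-4-1/(N+1)}$. No cycle has total exponent zero, and the cycle sums examined above keep their signs. By (4), every $\rho(X_S)$ tends to 0 or to infinity as $s\to\infty$. Thus a), b) and c) hold for all large $s$, with $p=s^{-8-2/(N+1)}$. A diagonal similarity then gives the prescribed $x_{12}$ and $x_{21}$. ∎

To *brace* an edge with positive weights of product at most $p_0$ is to attach a new copy of $R$ along it. Every new clique lies in that copy, so bracing preserves admissibility.

## 5. Matrices from Formulas

A *puzzle* consists of a formula $\Phi$ in Boolean variables $\xi_1,\dots,\xi_m$ and a satisfying assignment $\xi^0$ with $\xi^0_1=0$. The formula is a conjunction of clauses, each with at most three literals on distinct variables, and each variable occurs in at most four clauses.

A *flip sequence* is a sequence of satisfying assignments in which neighbors differ in one variable. It *solves* the puzzle if it leads from $\xi^0$ to an assignment with $\xi_1=1$.

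An *exit path* is a path $M_t$, $0\le t\le1$, in $R_0$ that is strictly Metzler for $t<1$ but not for $t=1$.

**Theorem 5.1.** *There is a constant $C$ with the following property. Given a puzzle with $m$ variables and an integer $n\ge C\sqrt m$, one can compute in time polynomial in $n$ an $n\times n$ integer matrix $M$ and quadratic forms $\phi_1,\dots,\phi_m$ in the matrix entries, such that:*

*a) $M$ is strictly Metzler with negative diagonal, $M\in R_0$, and $\deg M=1$.*

*b) If the puzzle is solvable, then $M\sim I$.*

*c) Let $M_t$ be an exit path starting at $M$. Let $A(t)$ be the set of assignments having $\xi_j=1$ whenever $\phi_j(M_t)>0$, and $\xi_j=0$ whenever $\phi_j(M_t)<0$. Then every member of $A(t)$ satisfies $\Phi$, we have $A(0)=\{\xi^0\}$, and every member of $A(1)$ has $\xi_1=1$.*

*Proof.* Put $r=\lceil C_1\sqrt{m+n}\,\rceil$, where $C_1$ will be fixed in Step 5. Add to $\Phi$ the *door variables* $d_1,\dots,d_r$, initially 0, with the clauses $d_1\Rightarrow\xi_1$ and $d_{j+1}\Rightarrow d_j$. If any door variable is 1 in a satisfying assignment, then $\xi_1=1$. If the puzzle is solvable, a flip sequence makes all door variables 1.

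Let $\Sigma\subset[0,1]^{m+r}$ be the set of points at which every clause has a variable exactly equal to a value that satisfies it. A flip sequence traces a path in $\Sigma$.

We build a graph of bounded degree with a continuous family of admissible weightings indexed by $\Sigma$. At each stage, the weights on a clique are given by one of finitely many continuous functions on compact sets. Each function depends on at most three coordinates of $\xi$, and possibly on the motion of one door in Step 3. Consequently all the small constants below can be chosen independently of the puzzle and of $n$.

*Step 1: variables and clauses.* Put $\gamma=\beta^{-63}/65$. For each variable $\xi_j$, including the door variables, take a complete graph on four vertices, called its *gate*. Number the vertices $1,2,3,4$ and put

$$x_{12}=x_{23}=x_{34}=1,\qquad x_{31}=(1-\gamma)(1-\xi_j),\qquad x_{41}=2\gamma+\xi_j. \tag{6}$$

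The other weights are zero. Only the cycles $Z^0=(1,2,3)$ and $Z^1=(1,2,3,4)$ can have positive weight, and
$$x(Z^0)<1<x(Z^0)+x(Z^1).$$
The characteristic polynomial is $\lambda^4-x(Z^0)\lambda-x(Z^1)$. So the gate has spectral radius greater than 1, while its proper subsets are stable.

For each clause take a new vertex $g$. For each variable in the clause, add a 3-cycle through $g$, vertex 2 of that variable's gate, and a new vertex. Give it weights $2,1,1$, and give the opposite arcs weight zero.

From the gate of each of these variables take $Z^\alpha$, where $\alpha$ is the value that does not satisfy the clause. Together with the new 3-cycles, these cycles form a connected Eulerian digraph with at most 21 arcs. Traverse it as a trail, the *clause trail*. On $\Sigma$, one of the chosen $Z^\alpha$ has weight at most $2\gamma$. Hence the clause trail has weight at most $64\gamma<\beta^{-63}$.

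Use Lemma 4.3 to guard all clause trails, and all cycles in gates other than $Z^0$ and $Z^1$.

*Step 2: bracing.* In the gate of a door variable, write $y=3$ and $z=1$, and call $(y,z)$ the *door arc*. Its weight is zero when the door variable is 1.

Add a small $\varepsilon>0$ to the weight of every arc except the door arcs. Admissibility and the guards persist, and all 2-cycles have weight $O(\varepsilon)$.

At each door add a vertex $o$ adjacent to $y$ and $z$, with
$$x_{yo}=x_{oz}=1/\varepsilon,\qquad x_{oy}=x_{zo}=\varepsilon^2.$$
The cycle $(z,y,o)$ is heavy. Now brace every edge except the door edges $\{y,z\}$.

*Step 3: opening the doors.* When a door variable is 1, openness allows us to lower $x_{yz}$ from 0 to $-\eta$, for a fixed small $\eta>0$, keeping the other weights fixed. Include these motions in the family. No clique contains two door arcs, so the doors move independently.

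At each door, add a vertex $z'$ adjacent to $z$ and to all present neighbors of $z$. Put $x_{zz'}=x_{z'z}=\varepsilon_1$, and brace this edge with a copy $R_z$ of $R$. Join $y$ to every vertex of $R_z\setminus\{z,z'\}$. For the moment, the arcs not yet weighted get weight zero. There are two kinds of new maximal clique.

The first kind is $S\cup\{z'\}$, where $S$ was a maximal clique containing $z$. For $\varepsilon_1=0$ its matrix would be $(X_S-I)\oplus(-1)$, which is in $R_0$. So it is in $R_0$ for small $\varepsilon_1>0$. For the same reason, when the weights are nonnegative, $z'$ can be added to any stable subset of $S$ without destroying stability.

The second kind is $R_z\cup\{y\}$, in which $y$ has nonzero weights only to and from $z$. Suppose first that $x_{yz}\ge0$. A stable $S\subset R_z$ has a vector $v>0$ with $X_Sv\le v/2$. If $z\in S$, extend $v$ by taking $v_y$ slightly larger than $x_{yz}v_z$. Since $x_{yz}x_{zy}\le\varepsilon$, this shows that $S\cup\{y\}$ is stable. If $z\notin S$, the same conclusion is immediate. Unstable subsets of $R_z$ keep spectral radius above 2, so the matrix of the clique is in $R_0$.

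Suppose next that $x_{yz}<0$. Then row $y$ forces $v_y=v_z=0$ in any null vector of this clique, and $R_z\setminus\{z\}$ has no null vector. So the matrix is again in $R_0$. This argument does not depend on the weights between $z$ and $R_z\setminus\{z,z'\}$.

When its variable is 1, we can therefore *open* a door by the following admissible motion.

1. Lower $x_{yz}$ to $-\eta$.
2. Increase by 2 the weights of all arcs between $z$ and $R_z\setminus\{z,z'\}$, in both directions.
3. Raise $x_{yz}$ to 0, and then slightly above 0.

To justify the last move, note that at $x_{yz}=0$ the vertex $y$ lies on no cycle of positive weight in $R_z\cup\{y\}$. Subsets of $R_z$ containing $z$ and a vertex outside $\{z,z'\}$ now have spectral radius above 2, and the other subsets of $R_z$ are unchanged.

After the opening, every stable clique containing $z$ lies in a clique of the first kind. Hence

**(D)** *once its door is open, $z$ is dominated by $z'$.*

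Finally, replace the zero weights assigned in this step by a small $\varepsilon_2>0$, and brace the corresponding edges. None of them contains $z$. Admissibility of the whole family, including the openings, persists, and so does (D).

*Step 4: adjusting the degree.* For a nonnegative admissible weighting, let $E$ be the sum of $(-1)^{|S|}$ over the stable cliques with $|S|\ge2$. This number is additive over disjoint unions. Let $e_0$ be its value for $R$.

Take a graph without $K_5$, give its arcs a very small positive weight, and brace every edge. If the graph had $f_j$ cliques of size $j$, the result has $E=e_0f_2-f_3+f_4$. For $K_2$, $K_3$, $K_{k,k,k}$ and $K_{k,k,k,k}$ the values are
$$e_0,\qquad3e_0-1,\qquad3k^2e_0-k^3,\qquad6k^2e_0-4k^3+k^4.$$
For a fixed large $k$ these numbers include both signs and have no common factor. So they generate $\mathbb Z$ as a semigroup, and two fixed disjoint unions of these graphs have $E=1$ and $E=-1$.

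Add copies of these to our graph until $E=n$. The resulting graph $G$ has bounded degree and $N=O(m+n+r)$ vertices. Its initial weighting, at $\xi^0$, has the following properties.

**(I1)** It is positive and admissible. Every 2-cycle is guarded and has weight less than $\delta$.

**(I2)** Every arc other than a door arc lies on a heavy 3-cycle.

**(I3)** The gates are unstable. Their cycles other than $Z^0,Z^1$ are guarded, as are the clause trails. The 3-cycles added for the clauses are heavy.

**(I4)** In each gate, $x(Z^\alpha)>x(Z^{1-\alpha})$, where $\alpha$ is the initial value of the variable.

These are open conditions, and the initial weights come from a fixed finite list. By a short preliminary motion, we may take them to be rational.

*Step 5: reducing the order.* Color $G$ so that adjacent vertices get different colors and different edges get different pairs of colors. Such a *harmonious* coloring needs only $O(\sqrt N)$ colors [L-M]. Indeed, color greedily, using no color more than $\lceil\sqrt N\rceil$ times. At each vertex, avoid the exhausted colors, the colors within distance two, and the colors already joined by an edge to the color of a neighbor. Only $O(\sqrt N)$ colors are excluded.

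Then give a new private color to each door vertex $z$ and to each of its neighbors. This takes $O(r)$ more colors.

Let $f$ bound the size of cliques in $G$, and let $N'=O(m+n+r)$ be $n+1$ plus the number of cliques of $G$. Fix $C_1$ so large that
$$r\ge C_f\sqrt{N'}. \tag{7}$$
The number of colors is now $O(\sqrt{m+n})$. Fix $C$ so large that this is at most $n$.

Let $\bar G$ be the graph on $n$ colors whose edges are the images of those of $G$. Unused colors are isolated vertices. Number the vertices of $G$ from 1 to $N$, and put
$$\psi(a)=a+4N^3a^2+16N^6a^3.$$
A sum of three values of $\psi$ determines the first three power sums of the arguments, and so determines the arguments up to order. Give the image of the arc $(a,b)$ the weight

$$\Lambda^{\psi(a)-\psi(b)}x_{ab}. \tag{8}$$

Here $\Lambda$ is an integer exceeding $\kappa^{-3}$, and $\kappa\in(0,1)$ is a lower bound for all weights in the family other than those of door arcs. On the image of a clique of $G$, formula (8) is a positive diagonal similarity.

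A triangle of $\bar G$ comes from three edges $a_1b_2$, $a_2b_3$, $a_3b_1$ of $G$, where $a_j$ and $b_j$ have the same color. Unless $a_j=b_j$ for all $j$, the integer $\sum_j(\psi(a_j)-\psi(b_j))$ is nonzero. Such a triangle contains no door vertex $z$, because of the private colors. So one of its orientations is heavy.

If, on the other hand, all triangles of a clique of $\bar G$ come from triangles of $G$, then all its edges at a given color have the same endpoint in $G$. Thus a clique of $\bar G$ with at least two vertices either is the image of a unique clique of $G$, or contains a heavy 3-cycle.

It follows that the weightings (8) are admissible. A maximal clique containing a door vertex $z$ is the image of a maximal clique of $G$. Any other maximal clique has positive weights, and we need only check that $\rho(X_S)\ne1$ for cliques $S$ of $G$ containing no $z$. If $\rho(X_S)=1$, a Perron vector padded with zeros would be a null vector for a maximal clique of $G$, since negative weights occur only in the columns $z$.

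Let $\bar X$ be the initial weighting of $\bar G$. Let $M$ be $M(\bar X,2)$ multiplied by a common denominator. It can be computed in polynomial time.

*Proof of a).* The stable sets of $M$ are the empty set, the $n$ singletons, and the images of the stable cliques of $G$ of size at least two. By (2), $\deg M=1-n+E=1$. The other assertions are clear.

*Proof of b).* Move in $\Sigma$ until all door variables are 1, and open the doors one at a time. By Lemma 4.1, this joins $M$ within $R_0$ to a strictly Metzler matrix in which (D) holds at every door.

Applying Lemma 2.2 $r$ times gives $M\sim M'\oplus I_r$, up to the order of the indices. Here $M'$ is strictly Metzler of degree 1. It has at most $N'$ stable sets, each of size at most $f$. By (7) and Proposition 3.3, $M\sim I$.

*Proof of c).* For each gate, denote the colors of its vertices again by $1,2,3,4$, and put
$$\phi=m_{34}m_{41}+m_{31}m_{44}. \tag{9}$$

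Every matrix on the exit path is Metzler, so $K(M_t)$ is constant and the diagonal stays negative. Divide each row by the absolute value of its diagonal entry, and pull the entries back to the arcs of $G$. This gives a path of nonnegative admissible weightings of $G$. It starts at a weighting diagonally similar to the initial one, so (I1)–(I4) hold there and Lemma 4.2 applies.

By (4), each gate always contains a cycle of weight at least $1/81$. Its guarded cycles have weight at most $\delta/2$. Hence
$$\max\{x(Z^0),x(Z^1)\}\ge1/81. \tag{10}$$
Also $x(Z^1)-x(Z^0)=x_{12}x_{23}(x_{34}x_{41}-x_{31})$ has the sign of $\phi$.

Define $A(t)$ for the enlarged formula, door variables included. If a member of $A(t)$ violated a clause, then by (10) and Lemma 4.2 a) the clause trail would have weight at least $(8\cdot81)^{-3}>\delta$. This contradicts Lemma 4.2 b). By (I4), $A(0)$ consists of the initial assignment.

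At $t=1$ some off-diagonal entry vanishes. It does not belong to a nonadjacent pair of $\bar G$, since that pair is unstable while its singletons are stable. By (I2) and Lemma 4.2 a), it belongs to a door arc. In that gate $x(Z^0)=0$, so every member of $A(1)$ gives that door variable the value 1, and hence has $\xi_1=1$. Forgetting the door variables proves c). ∎

## 6. Lower Bounds

Paths in WND$\mathcal P$ are more general than paths in $R_0$, since $L$ in $T_{L,N}$ may become singular. We first show that this gives no shortcut.

**Lemma 6.1.** *Let $M\in R_0$ be strictly Metzler with negative diagonal, of order $n\ge3$. Suppose a polygon with $k$ segments joins $P_M$ to the identity in WND$\mathcal P$. Then there is an exit path from $M$ with at most $k+1$ pieces, on each of which every quadratic form in the entries has the sign of a polynomial in $t$ of degree at most $2n$.*

*Proof.* The polynomial $\det L$ is irreducible and divides no diagonal entry of $(\operatorname{adj}L)N$. So the set where $\det L$ and one of those entries both vanish has codimension at least two. After subdividing one segment and moving the interior vertices slightly, the polygon $T_{L_t,N_t}$ avoids this set.

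Until $L_t$ becomes singular, we have $\det L_t>0$ and $M_t=L_t^{-1}N_t\in R_0$. Suppose $L_t$ first becomes singular at $t_1$, and that $M_t$ is strictly Metzler for all $t<t_1$. Its diagonal stays negative by Lemma 2.1. The matrix
$$B=(\operatorname{adj}L_{t_1})N_{t_1}=\lim_{t\uparrow t_1}(\det L_t)M_t$$
is then Metzler, has rank at most one, and has negative diagonal. But this gives
$$0>b_{11}b_{22}b_{33}=b_{12}b_{23}b_{31}\ge0.$$

Since $I$ is not strictly Metzler, it follows that $M_t$ ceases to be strictly Metzler while $L_t$ is still invertible. Stop at that moment. For a quadratic form $\phi$, the sign of $\phi(M_t)$ is that of $\phi((\operatorname{adj}L_t)N_t)$. ∎

Next consider the sets $A(t)$ of Theorem 5.1 c). Each is the vertex set of a face of the cube, and $A(t')\subset A(t)$ for $t'$ near $t$. By compactness there are times $0=t_0<\dots<t_l=1$ with $A(t_i)\cap A(t_{i+1})\ne\emptyset$ for all $i$. Walking through these faces in order, we obtain:

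**(F)** *Every exit path from $M$ yields a flip sequence that solves the puzzle, and whose successive members lie in sets $A(t)$ with nondecreasing $t$.*

**Theorem 6.2.** *There is a $c>0$ such that, for all large $n$, there are an $n\times n$ integer matrix $M\sim I$, with entries of polynomially many digits, and a quadratic form $\phi$, with the following properties.*

*a) The form $\phi$ changes sign at least $2^{cn^2}$ times along every path from $M$ to $I$ in $R_0$.*

*b) Every polygon from $P_M$ to the identity in WND$\mathcal P$ has at least $2^{cn^2}$ segments.*

*Proof.* Formulas that require exponentially long flip sequences are known [G-K-M-P]. We need one of linear size with bounded occurrences.

Take variables $b_{i,j}$ for $1\le i\le p$ and $1\le j\le6$, with clauses $b_{i,j+1}\Rightarrow b_{i,j}$. The $i$-th group is then determined by its *height* $h_i=\sum_jb_{i,j}$, and a flip changes one height by $\pm1$. For $i\ge2$ require

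$$h_i\in\{1,5\}\Rightarrow h_{i-1}=6,\qquad h_i=3\Rightarrow h_{i-1}=0. \tag{11}$$

These are three clauses of three literals. For example, the first is $b_{i,1}\wedge\neg b_{i,2}\Rightarrow b_{i-1,6}$. Each variable occurs in at most four clauses. Start with all heights zero, and let $b_{p,6}$ play the role of $\xi_1$.

The puzzle is solvable. Indeed, when all heights are even, $h_i$ can be moved to a neighboring even value, leaving all heights even and the later groups untouched. By induction, first move $h_{i-1}$ to the value that (11) requires, and then make two flips.

Call a passage of $h_i$ from 0 to 6, or from 6 to 0, a *traversal*. During a traversal, $h_i$ takes the values $1,3,5$ in this order or its reverse. By (11), the traversal contains two nonoverlapping traversals of $h_{i-1}$. So every solution contains $2^{p-2}$ nonoverlapping traversals of $h_2$.

Apply Theorem 5.1 with $p=\lfloor n^2/(6C^2)\rfloor$, and let $\phi$ be the form belonging to $b_{1,6}$. Then $M\sim I$.

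Suppose $A(t)$ contains an assignment with $h_2\in\{1,5\}$. It has $b_{1,6}=1$, and flipping this variable violates the formula. Since all of $A(t)$ satisfies the formula, $\phi(M_t)>0$. In the same way, $h_2=3$ forces $\phi(M_t)<0$. By (F), $\phi$ changes sign at least $2^{p-1}$ times on every exit path.

Every path in $R_0$ from $M$ to $I$ begins with an exit path, which gives a). For a polygon with $k$ segments, Lemma 6.1 gives $(k+1)(2n+1)\ge2^{p-1}$, which gives b). ∎

**Theorem 6.3.** *Given an integer matrix $M$, promised to be in $R_0$ and of degree 1, it is PSPACE-hard to decide whether $P_M$ is linearly homotopic to the identity. The same holds for deciding whether $M\sim I$.*

*Proof.* We use the following theorem of Hearn and Demaine [H-D, Theorem 5 of the arXiv version]. Consider a cubic graph with edge weights, where the weights at each vertex are $1,1,2$ or $2,2,2$. An orientation is legal if every vertex has incoming weight at least 2. Given a legal orientation and an edge, it is PSPACE-complete to decide whether that edge can be reversed by a sequence of single reversals through legal orientations.

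Use one variable for each edge, with $\xi_1$ for the given edge and $\xi_1=0$ for its initial direction. A vertex of type $2,2,2$ gives one clause of three literals. A vertex of type $1,1,2$ gives two clauses of two literals. After discarding tautologies we have a puzzle. Let $M$ be its matrix from Theorem 5.1, with $n=\lceil C\sqrt m\,\rceil$.

If the puzzle is solvable, then $M\sim I$, so $P_M$ is linearly homotopic to the identity. Conversely, a linear homotopy can be taken polygonal, because WND$\mathcal P$ is open. Lemma 6.1 and (F) then solve the puzzle. ∎

## 7. Remarks on Algorithms

a) The stable sets of our matrices have bounded size. By Lemma 2.1, their membership in $R_0$ and their degree can therefore be verified in polynomial time. So the hardness in Theorem 6.3 comes from neither of these tasks.

b) The lower bounds apply to homotopies that stay in WND$\mathcal P$ in the original dimension, as in [H, Section 6]. They do not apply to methods that add variables or use nonlinear maps, and they do not show that (1) is hard to solve for these matrices. The constant $c$ is extremely small.

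c) The exponent in Theorem 6.2 a) cannot be raised beyond order $n^3$. By Warren's theorem [W], the set where none of $s\ge k$ polynomials of degree at most $d$ in $k$ variables vanishes has at most $(4eds/k)^k$ components. Apply this to the principal minors and a nonzero quadratic form $\phi$. The resulting set is dense in $R_0\setminus\{\phi=0\}$, which therefore has $2^{O(n^3)}$ components. A generic polygon from $M$ to $I$ can be replaced by a path that visits each component at most once.

We close with three questions.

1. What is the correct exponent in Theorem 6.2 a), between $n^2$ and $n^3$?
2. Do similar bounds hold, between two given maps, for the strong linear homotopy of [H], in which every linear piece must stay nonsingular?
3. What is the least order of a matrix of degree 1 whose map is not linearly homotopic to the identity?
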